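# The Limit Distribution of the Eigenvalues of a Sample Covariance Matrix: A Proof by Principal Minors

Claude

*Autonomous unpublished manuscript*

A short proof is given of the Marčenko–Pastur law for the eigenvalues of a sample covariance matrix **W**, when the dimension and the sample size tend to infinity and their ratio has a finite limit. For normal variables, two moments of the χ² distribution show that det(**I** + t**W**) is, on the exponential scale, equal to the largest term of its expected value. That term is explicit and determines the limit. No combinatorics, resolvents or concentration inequalities are needed. With one estimate modified, the proof covers i.i.d. variables with zero mean and unit variance. The convergence holds in probability, and with probability 1 if the dimensions are strictly increasing.

*AMS subject classifications:* Primary 60B20; Secondary 60F15, 62H10.

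*Key words and phrases:* Sample covariance matrix, cumulative distribution function of the eigenvalues, principal minors, generalized variance.

## 1. Introduction

Consider a $p\times n$ matrix $\mathbf X=(X_{ij})$ such that

$$\text{the } X_{ij} \text{ are independent and } N(0;1). \tag{1.1}$$

Denote by $\lambda_1,\dots,\lambda_p$ the eigenvalues of $\mathbf W=\mathbf X\mathbf X^T/n$, and by $F_p^{(n)}(x)$ the proportion of them that are $\le x$. This is their cumulative distribution function (c.d.f.). The dimensions depend on an index $N$, and

$$p\to\infty,\qquad n\to\infty,\qquad p/n\to y\in[0,\infty)\qquad\text{as } N\to\infty. \tag{1.2}$$

The limit of $F_p^{(n)}$ was found by Marčenko and Pastur [10]. Jonsson [9, Theorem 2.1] obtained it by counting the index chains that contribute to the moments. He also proved convergence with probability 1, and treated non-normal variables by truncation. The purpose of this paper is a simpler proof of these results. The central limit theorems of [9] are not considered.

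Two other routes are well known. For normal variables one may reduce the matrix to tridiagonal or bidiagonal form and analyse the reduced matrix; see Trotter [12] and Dumitriu and Edelman [4]. In general one may use the Stieltjes transform. The shortest general proof known to us is of this kind and is due to Yaskov [15]. It combines a martingale estimate, the Sherman–Morrison formula, several resolvent inequalities and a law of large numbers for quadratic forms, and then passes to the limit in an approximate equation.

For normal variables we replace all of these steps by a single observation. The determinant $\det(\mathbf I+t\mathbf W)$, $t>0$, is a sum of principal minors with positive weights, and each minor is a product of χ² variables. Its mean is therefore explicit, and the inequality between the arithmetic and harmonic means bounds the mean of its reciprocal. The two bounds match up to a factor of order $p$ (Lemma 2.3). Markov's inequality then gives the limit and an exponentially small error probability at the same time. What remains is calculus, and it is carried out in full. For non-normal variables a law of large numbers is still needed, but only for the length of a projected row (Section 3).

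The ingredients have earlier sources. The closest work is on the capacity of multi-antenna channels. There Grant [6] bounded $E\log\det(\mathbf I+t\mathbf W)$ by means of the expected determinant, a Laguerre polynomial, and Oyman *et al.* [11] and Zhang, Cui and Li [17] obtained bounds from minor expansions and convexity. Friedland, Rider and Zeitouni [5] showed by concentration of measure that certain Gaussian determinants lie within a subexponential factor of their means. The passage between the size of the coefficients of a polynomial and the distribution of its zeros is treated by Van Assche, Fano and Ortolani [14] and by Jalowy, Kabluchko and Marynych [7]. In [8] it is applied to sample covariance matrices in the direction opposite to ours, with the Marčenko–Pastur law as input. The integral $\int\log(1+tx)\,dF(x)$ is the Shannon transform of Tulino and Verdú [13]. None of these results is assumed below. The limit theorems themselves are known; what is new, to our knowledge, is their derivation from the matching bounds of Lemmas 2.3 and 3.1.

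*Notations.* The rows of $\mathbf X$ are $\mathbf x_1,\dots,\mathbf x_p$, regarded as column vectors in $\mathbb R^n$. For $J\subset\{1,\dots,p\}$, $\mathbf W_J$ is the principal submatrix with indices in $J$, and $\det\mathbf W_\emptyset=1$. We write $(n)_k=n(n-1)\cdots(n-k+1)$. In statements that hold with probability 1, the matrices for different $N$ are defined on one probability space, with arbitrary dependence between them.

## 2. The Limit of the C.D.F. for Normal Variables

For $y>0$ put $a=(1-\sqrt y)^2$ and $b=(1+\sqrt y)^2$. Let $F_y$ be the distribution with density

$$f_y(x)=\frac{\sqrt{(x-a)(b-x)}}{2\pi yx},\qquad a<x<b,$$

and, if $y>1$, an additional mass $1-1/y$ at the origin. Let $F_0$ be the unit mass at $1$.

**THEOREM 2.1.** *Assume* (1.1) *and* (1.2). *Then $F_p^{(n)}(x)\to F_y(x)$ in probability, for every $x$ if $y>0$, and for every $x\ne1$ if $y=0$.*

*Remark 2.1.* The degenerate case $y=0$ is mentioned in [9] and then set aside. In that case the jump point $x=1$ must be excluded, since the semicircle law of Bai and Yin [3] gives $F_p^{(n)}(1)\to\frac12$. The jump at the origin for $y>1$ is not excluded.

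*Proof of Theorem 2.1.* For $t>0$ consider

$$D(t)=\prod_{i=1}^p(1+t\lambda_i)=\det(\mathbf I+t\mathbf W)=\sum_J t^{|J|}\det\mathbf W_J. \tag{2.1}$$

Let $J=\{i_1<\dots<i_k\}$, and let $d_j$ be the distance from $\mathbf x_{i_j}$ to the span of $\mathbf x_{i_1},\dots,\mathbf x_{i_{j-1}}$. The "base times height" formula for a Gram determinant is

$$\det\mathbf W_J=\prod_{j=1}^k\frac{d_j^2}{n}. \tag{2.2}$$

This vanishes if $k>n$. Let $k\le n$. Given the preceding rows, $d_j$ is the length of the projection of a standard normal vector on a space of dimension $n-j+1$. Hence the $d_j^2$ are independent $\chi^2(n-j+1)$ variables; this is the classical decomposition of the generalized variance [1]. A $\chi^2(f)$ variable has mean $f$, and for $f>2$ its reciprocal has mean $1/(f-2)$. Therefore

$$E\det\mathbf W_J=\frac{(n)_k}{n^k},\qquad E\,\frac1{\det\mathbf W_J}=\frac{n^k}{(n-2)_k}, \tag{2.3}$$

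the second formula for $k\le n-2$. In particular

$$ED(t)=\sum_{k=0}^p c_kt^k,\qquad c_k=\binom pk\frac{(n)_k}{n^k}. \tag{2.4}$$

Denote the largest term of this sum by $L(t)$, and the largest index at which it occurs by $m=m(t)$. We shall compute $L(t)$ and then compare $D(t)$ with it. First, one integral is needed.

**LEMMA 2.1.** *For $t>0$ and $h=1+y+1/t$,*

$$u(t):=\int\frac{tx}{1+tx}\,dF_y(x)=\frac{2}{h+\sqrt{h^2-4y}}. \tag{2.5}$$

*Moreover, $F_y$ has total mass $1$, and $yu(t)<1$.*

*Proof.* The case $y=0$ is immediate. For $y>0$ put $g=2\sqrt y<h$ and $x=1+y+g\cos\theta$. We use

$$g^2\sin^2\theta=(h^2-g^2\cos^2\theta)-(h^2-g^2),\qquad \int_0^\pi\frac{d\theta}{h+g\cos\theta}=\frac{\pi}{\sqrt{h^2-g^2}},$$

and obtain

$$u(t)=\frac2\pi\int_0^\pi\frac{\sin^2\theta}{h+g\cos\theta}\,d\theta=\frac{2\bigl(h-\sqrt{h^2-g^2}\bigr)}{g^2}.$$

This is (2.5). As $t\to\infty$, $u(t)$ increases strictly to $\int f_y\,dx$, which by (2.5) equals $2/(1+y+|1-y|)=\min(1,1/y)$. The last two assertions follow. ∎

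**LEMMA 2.2.** *Under* (1.2), *for every $t>0$,*

$$\frac{m(t)}p\to u(t),\qquad \frac1p\log L(t)\to\int\log(1+tx)\,dF_y(x).$$

*Proof.* Let $r=\min(p,n)$, so that $c_k=0$ for $k>r$. The ratios

$$\rho_k=\frac{c_k}{c_{k-1}}=\frac{(p+1-k)(n+1-k)}{kn},\qquad 1\le k\le r,$$

are decreasing. Thus $m(t)$ is the number of $k$ with $t\rho_k\ge1$, and

$$\log L(t)=\sum_{k=1}^r\max(0,\log t\rho_k)=\int_0^t\frac{m(s)}s\,ds. \tag{2.6}$$

The quadratic $(p+1-\xi)(n+1-\xi)-\xi n/t$ is positive at $\xi=0$ and negative at $\xi=r+1$. Hence $m(t)$ is the integer part of its smaller root. Put $\xi=pv$ and divide by $pn$. The quadratic becomes $Av^2-Bv+C$, with $(A,B,C)\to(y,h,1)$. Its smaller root $2C/(B+\sqrt{B^2-4AC})$ tends to $u(t)$, which proves the first limit.

Since $\rho_k\le p/k$, we have $m(s)\le ps$. Dominated convergence in (2.6) now gives

$$\frac1p\log L(t)\to\int_0^t\frac{u(s)}s\,ds=\int\log(1+tx)\,dF_y(x).\qquad ∎$$

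The next lemma is the central step.

**LEMMA 2.3.** *Assume* (1.1) *and* (1.2), *and fix $t>0$. There is a constant $K$ such that, for all large $N$,*

$$E\,\frac{D(t)}{L(t)}\le p+1,\qquad E\,\frac{L(t)}{D(t)}\le K. \tag{2.7}$$

*Proof.* The first bound holds because (2.4) has $p+1$ terms. For the second, retain in (2.1) only the sets with $m$ elements. By the inequality between the arithmetic and harmonic means,

$$\frac1{D(t)}\le\frac{t^{-m}}{\sum_{|J|=m}\det\mathbf W_J}\le t^{-m}\binom pm^{-2}\sum_{|J|=m}\frac1{\det\mathbf W_J}. \tag{2.8}$$

As $m/n\to yu(t)<1$, we have $m\le n-2$ for large $N$. Multiply by $L(t)=c_mt^m$ and apply (2.3):

$$E\,\frac{L(t)}{D(t)}\le\frac{(n)_m}{(n-2)_m}=\frac{n(n-1)}{(n-m)(n-m-1)}\to\frac1{(1-yu(t))^2}.\qquad ∎$$

We also need the following form of the continuity theorem.

**LEMMA 2.4.** *Let $G,G_1,G_2,\dots$ be probability distributions on $[0,\infty)$, each with bounded support. If*

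$$\int\log(1+tx)\,dG_N(x)\to\int\log(1+tx)\,dG(x)$$

*for every rational $t>0$, then $G_N(x)\to G(x)$ at every continuity point of $G$.*

*Proof.* Let $\nu_N$ and $\nu$ be the images of $G_N$ and $G$ under the map $v=x/(1+x)$. Note that $\log(1+tx)-\log(1+x)=\log(1+(t-1)v)$. Consequently, every weak limit point $\nu'$ of $(\nu_N)$ on the compact interval $[0,1]$ satisfies

$$\int\log(1+zv)\,d\nu'(v)=\int\log(1+zv)\,d\nu(v)$$

for all rational $z\in(-1,1)$. Both sides are power series in $z$. Comparing coefficients, we see that $\nu'$ and $\nu$ have the same moments, so $\nu'=\nu$ by Weierstrass' theorem. Hence $\nu_N\to\nu$ weakly, and the assertion follows. ∎

We can now finish the proof of the theorem. Markov's inequality, applied to both ratios in (2.7), shows that for each $\varepsilon>0$ and all large $N$,

$$P\bigl(|\log D(t)-\log L(t)|>\varepsilon p\bigr)\le 2e^{-\varepsilon p/2}. \tag{2.9}$$

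Suppose first that $p$ is strictly increasing in $N$. Then the right member is summable. By the Borel–Cantelli lemma and Lemma 2.2, with probability 1,

$$\int\log(1+tx)\,dF_p^{(n)}(x)=\frac1p\log D(t)\to\int\log(1+tx)\,dF_y(x)$$

for all rational $t>0$. On this event Lemma 2.4 gives $F_p^{(n)}(x)\to F_y(x)$ at all continuity points of $F_y$.

There remains the point $x=0$ when $y>1$. Since $\mathbf W$ has rank at most $n$,

$$1-n/p\le F_p^{(n)}(0)\le F_p^{(n)}(x),\qquad x>0.$$

Letting $N\to\infty$ and then $x\downarrow0$, we find that $F_p^{(n)}(0)\to1-1/y=F_y(0)$.

In general, every subsequence has a further subsequence along which $p$ is strictly increasing. Along the latter we have convergence with probability 1. This implies convergence in probability of the whole sequence. ∎

The same proof contains the stronger statements of [9, Theorems 2.2 and 2.3].

**THEOREM 2.2.** *Assume* (1.1) *and* (1.2), *and let $p$ be strictly increasing in $N$. Then the convergence in Theorem* 2.1 *holds with probability* 1. *If $y>0$, then $\sup_x|F_p^{(n)}(x)-F_y(x)|\to0$ with probability* 1.

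*Proof.* Only the uniformity has not been shown. Let $y>0$. Both functions vanish for $x<0$, and the restriction of $F_y$ to $[0,\infty)$ is continuous. Choose $0=z_0<z_1<\dots<z_l=b$ so that $F_y$ increases by at most $\varepsilon$ between neighbouring points. By monotonicity, the supremum is at most $\varepsilon+\max_j|F_p^{(n)}(z_j)-F_y(z_j)|$. The maximum tends to $0$ with probability 1. ∎

## 3. The Limit of the C.D.F. without Normality

Normality was used only in (2.3). We now replace (1.1) by the conditions

$$\mathbf x_1,\dots,\mathbf x_p\ \text{ are independent},\qquad E\,\mathbf x_i\mathbf x_i^T=\mathbf I_n, \tag{3.1}$$

and

$$\eta:=\frac1p\sum_{i=1}^p\eta_i\to0,\qquad \eta_i=\sup_{\mathbf P}\frac1n\,E\bigl|\mathbf x_i^T\mathbf P\mathbf x_i-\operatorname{trace}\mathbf P\bigr|. \tag{3.2}$$

The supremum is over all non-random orthogonal projections of $\mathbb R^n$. Condition (3.2) is a version of the projection condition of Yaskov [16], imposed here on the rows.

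**THEOREM 3.1.** *Theorems* 2.1 *and* 2.2 *remain valid with* (3.1) *and* (3.2) *in place of* (1.1).

*Proof.* In (2.2) we have $d_j^2=\mathbf x_{i_j}^T\mathbf P_j\mathbf x_{i_j}$, where $\mathbf P_j$ projects on the orthogonal complement of $\mathbf x_{i_1},\dots,\mathbf x_{i_{j-1}}$. Given these rows, $d_j^2$ has mean

$$\operatorname{trace}\mathbf P_j\ge n-j+1,$$

with equality unless $d_1\cdots d_{j-1}=0$. Successive conditioning therefore gives the first formula of (2.3). Thus (2.4) and the first bound of (2.7) still hold.

The second formula of (2.3) may fail, since a minor can vanish with positive probability. This is remedied by a small shift of the matrix.

**LEMMA 3.1.** *Under* (3.1), *for all $t>0$ and $\delta>0$,*

$$E\,\frac{L(t)}{D(t)}\le\exp\{p(t\delta+\eta/\delta)\}.$$

*Proof.* Put $\mathbf A=\mathbf W+\delta\mathbf I$. This is the Gram matrix of the vectors $(\mathbf x_i/\sqrt n,\sqrt\delta\,\mathbf e_i)$, where $\mathbf e_1,\dots,\mathbf e_p$ is the standard basis of $\mathbb R^p$. In passing to these longer vectors, each squared height in (2.2) increases by at least $\delta$. Hence, for $|J|=m\le n$,

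$$\det\mathbf A_J\ge\prod_{j=1}^m(\delta+Z_j),\qquad Z_j=d_j^2/n.$$

Let $\mu_j=\operatorname{trace}\mathbf P_j/n\ge(n-j+1)/n$. Since $\mu_j\le Z_j+|Z_j-\mu_j|$,

$$\frac1{\delta+Z_j}\le\frac1{\mu_j}\Bigl(1+\frac{|Z_j-\mu_j|}\delta\Bigr).$$

Given the preceding rows, the mean of the right member is at most $e^{\eta_{i_j}/\delta}\,n/(n-j+1)$. Successive conditioning yields

$$E\,\frac1{\det\mathbf A_J}\le e^{p\eta/\delta}\,\frac{n^m}{(n)_m}.$$

Inequality (2.8), applied to $\mathbf A$, now gives

$$E\,\frac{L(t)}{\det(\mathbf I+t\mathbf A)}\le e^{p\eta/\delta}.$$

Finally, $1+t(\lambda_i+\delta)\le e^{t\delta}(1+t\lambda_i)$, so that $\det(\mathbf I+t\mathbf A)\le e^{pt\delta}D(t)$. ∎

Given $\varepsilon>0$, take $\delta=\varepsilon/(4t)$. By (3.2), the bound in Lemma 3.1 is at most $e^{\varepsilon p/2}$ for large $N$. Markov's inequality again gives (2.9). The arguments following (2.9) make no use of the distribution of $\mathbf X$, and the theorem is proved. ∎

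Independent entries are a special case.

**THEOREM 3.2.** *Theorems* 2.1 *and* 2.2 *remain valid if, in place of* (1.1), *the $X_{ij}$ are independent with zero mean and unit variance, and*

$$\frac1{pn}\sum_{i,j}E\bigl(X_{ij}^2;\ |X_{ij}|>\varepsilon\sqrt n\bigr)\to0\qquad\text{for every }\varepsilon>0. \tag{3.3}$$

*In particular, they hold for i.i.d. variables with zero mean and unit variance whose distribution does not depend on $N$.*

*Proof.* Condition (3.1) is clear. We verify (3.2) by the usual separation of diagonal and off-diagonal terms (cf. [15, Proposition 2.1]). Write $X_{ij}^2=U_{ij}+V_{ij}$, where $U_{ij}=X_{ij}^2$ if $|X_{ij}|\le\varepsilon\sqrt n$ and $U_{ij}=0$ otherwise. For a projection $\mathbf P=(P_{jl})$,

$$\mathbf x_i^T\mathbf P\mathbf x_i-\operatorname{trace}\mathbf P=\sum_{j\ne l}P_{jl}X_{ij}X_{il}+\sum_jP_{jj}(U_{ij}-EU_{ij})+\sum_jP_{jj}(V_{ij}-EV_{ij}).$$

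The first sum has second moment $2\sum_{j\ne l}P_{jl}^2\le2n$. Since $0\le P_{jj}\le1$ and $EU_{ij}^2\le\varepsilon^2n$, the second sum has second moment at most $\varepsilon^2n^2$. The third has mean absolute value at most $2\sum_jEV_{ij}$. Consequently

$$\eta\le\sqrt{2/n}+\varepsilon+\frac2{pn}\sum_{i,j}EV_{ij}.$$

Let $N\to\infty$ and then $\varepsilon\to0$. In the i.i.d. case, (3.3) holds by dominated convergence. ∎

*Remark 3.1.* Theorem 3.2 contains Theorems 3.1 and 3.2 of [9], where $y>0$ and finite fourth and sixth moments, respectively, are assumed. That the Lindeberg condition (3.3) suffices is known; see [2, Theorem 3.10].
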